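# A Short Proof for Policy Finetuning via Design of Experiments using Offline Data

Claude

*Autonomous unpublished manuscript*

## Abstract

An offline dataset can be used to design one exploration policy, which is then deployed without any switching. Zhang and Zanette (2023) proved that $\widetilde O(H^2|\mathcal S|^2|\mathcal A|/\varepsilon^2)$ episodes collected in this way suffice to plan $\varepsilon$-optimally, for every reward function, on the part of the environment that the dataset covers.

We give a short, self-contained proof of their theorem, with the same algorithm, threshold and sample complexity. Its main step applies Jensen's inequality to an exponentiated Bellman equation. This bounds the estimation error directly by the value of the exploration bonus, with no variance estimates and no auxiliary uncertainty functions.

## 1 Introduction

A reinforcement learning (RL) system often starts with logged experience and a budget for collecting more. If each new policy must be reviewed before it is deployed, it is natural to spend the whole budget on one policy fixed in advance. Such exploration is called **non-reactive**. Without prior data it can require exponentially many episodes (Xiao et al., 2022).

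Zhang and Zanette (2023) showed how logged data help. The frequently observed transitions define a *sparsified MDP*. Their algorithm, RF-NPD, simulates an exploration procedure on an estimate of this MDP, deploys the resulting mixture of policies, and plans on the new data. Their main theorem states that the output is near-optimal on the sparsified MDP.

**The difficulty in the existing proof.** The sharp dependence on the horizon comes from a Bernstein-type analysis of value functions. That analysis uses a transportation inequality, two variance comparisons, and four recursively defined uncertainty functions besides the one in the algorithm. It produces a bound under the *learned* dynamics, which further inductions move to the true dynamics and then to the simulator. In all it takes seventeen lemmas, together with an appendix of technical tools.

**Contributions.**

- We replace the variance analysis and all four auxiliary recursions by one deterministic inequality, Lemma 6.1. Its bound is already an expectation under the *true* dynamics, and it needs no separate treatment of rarely visited pairs.
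- We deduce the theorem by comparing visit counts. The only probabilistic tools are a Chernoff bound and the counting of empirical distributions, and both are proved here.

## 2 Related Work

We know of no proof of this theorem other than the original one. This section records which ideas we take from earlier work.

**Non-reactive and low-switching RL.** The algorithm and theorem are due to Zhang and Zanette (2023). So is the outline of bounding the error by an uncertainty, transferring it to the simulator, and showing that it decays there. Redirecting rare transitions to an absorbing state, so that the remaining ones are multiplicatively accurate, appears in Qiao et al. (2022). Lemmas 6.3–6.5 are streamlined forms of arguments in these two papers, and the harmonic sum over visits is the usual pigeonhole argument (Jaksch et al., 2010).

**Reward-free RL.** The setting was introduced by Jin et al. (2020). The bonus of order $1/n$ and the variance analysis come from Ménard et al. (2021), who also interpret their bonus through the chain rule for Kullback–Leibler (KL) divergence. That identity gives an expectation under the learned model. Approximate chain rules for Hellinger distance allow an expectation under either model (Jayram, 2009; Foster et al., 2024), but we do not need them. Ridel and Cohen (2026) analyze a different, adaptive algorithm with Bernstein-type penalties. Like us, they obtain coverage from the monotonicity of the bonuses.

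**KL divergence and exponential utility.** Our use of Jensen's inequality is the easy half of the Donsker–Varadhan formula (see Dupuis and Ellis, 1997). Its multi-step form underlies the equivalence between KL-penalized robust MDPs and exponential utility (Osogami, 2012). Exponential utilities have also been used to drive exploration (O'Donoghue, 2021). Our observation is that, at the scale needed here, each KL term can be clipped at $1/H$, which makes it match the bonus of RF-NPD. Lemma 6.2 is the classical method of types (Cover and Thomas, 2006, Chapter 11).

## 3 Setup

**Markov decision process.** The MDP $\mathcal M$ has finite state and action spaces $\mathcal S,\mathcal A$ of sizes $S,A$. It has horizon $H$, initial state $s_1$, and a time-homogeneous kernel $\mathbb P$. We write $z=(s,a)\in\mathcal Z=\mathcal S\times\mathcal A$. A reward function is a map $r:\mathcal Z\to[0,1]$, and $\Pi$ is the set of deterministic Markov policies $\pi=(\pi_h)_{h\le H}$.

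For a kernel $Q$, put $Q_z=Q(\cdot\mid z)$ and $Q_zW=\sum_{s'}Q(s'\mid z)W(s')$. Let $d^\pi_Q(z)$ be the expected number of visits to $z$ in one episode of $\pi$ under $Q$. The value of $\pi$ for a function $f$ is

$$
V(Q,f,\pi)=\mathbb E_{Q,\pi}\sum_{h=1}^H f(z_h)=\sum_z d_Q^\pi(z)f(z).
$$

### 3.1 Interaction protocol

The offline dataset $\mathcal D$ consists of independent pairs $(z,s')$, where $z$ is drawn from a distribution $\mu$ and $s'\sim\mathbb P_z$. Its counts are $N(z)$ and $N(z,s')$.

The learner designs a policy $\pi_{ex}$ from $\mathcal D$ and runs it on $\mathcal M$ for $K$ episodes. The resulting $KH$ transitions have counts $m(z)$ and $m(z,s')$. The learner is then given $r$ and returns a policy $\pi_{final}$.

## 4 Algorithm: reward-free non-reactive policy design

We recall RF-NPD. Fix $\delta\in(0,1)$ and set

$$
\Phi=6H^2\log(12HS^2A/\delta),\qquad \iota=\log(6HSA/\delta).
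$$

### 4.1 Sparsified MDP

Call an edge $(z,s')$ *retained* if $N(z,s')\ge\Phi$. To sparsify a kernel, add an absorbing state $s^\dagger$ and redirect to it the probability of every edge that is not retained. Rewards and bonuses are zero at $s^\dagger$. We use three sparsified kernels:

- $\mathbb P^\dagger$, obtained from the true kernel $\mathbb P$;
- $\widehat{\mathbb P}^\dagger$, obtained from the offline frequencies $N(z,s')/N(z)$;
- $\widetilde{\mathbb P}^\dagger$, obtained from the online frequencies $m(z,s')/m(z)$.

If $N(z)=0$, then $\widehat{\mathbb P}^\dagger_z$ is concentrated on $s^\dagger$. If $m(z)=0$, then $\widetilde{\mathbb P}^\dagger_z$ may be any default distribution.

### 4.2 Offline design of experiments

The bonus is

$$
b(x)=\min\Big\{1,\frac{H\beta(x)}{x}\Big\},\qquad \beta(x)=\iota+S\log\big(e(1+x/S)\big),
$$

with $b(0)=1$. Since $\beta(x)$ increases and $\beta(x)/x$ decreases,

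$$
b\text{ is non-increasing},\qquad b=1\text{ on }[0,H\iota],\qquad b(x)\le c\,b(cx)\ \text{ for }c\ge1. \tag{4.1}
$$

For a vector of counts $n$, we write $b(n)$ for the function $z\mapsto b(n(z))$ on $\mathcal Z$.

The design starts from $n^1=0$. In round $k=1,\dots,K$, it uses value iteration to compute

$$
\pi^k\in\arg\max_{\pi\in\Pi}V\big(\widehat{\mathbb P}^\dagger,b(n^k),\pi\big). \tag{4.2}
$$

It then simulates one episode of $\pi^k$ under $\widehat{\mathbb P}^\dagger$ and adds the visits to $n^k$ to obtain $n^{k+1}$. This is the routine RF-UCB of Zhang and Zanette, whose function $U^k$ is $H$ times the optimal action-value function in (4.2). We write $n=n^{K+1}$ for the final counts.

### 4.3 Online and planning phase

The policy $\pi_{ex}$ is the uniform mixture of $\pi^1,\dots,\pi^K$. Thus each online episode follows one of these policies, drawn independently and uniformly. Given $r$, the algorithm returns

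$$
\pi_{final}\in\arg\max_{\pi\in\Pi}V(\widetilde{\mathbb P}^\dagger,r,\pi).
$$

## 5 Main Result

**Theorem 5.1** (Zhang and Zanette, 2023). *There is a universal constant $C$ with the following property. Let $\varepsilon>0$ and $\delta\in(0,1)$, and suppose that*

$$
K\ge\frac{CH^2S^2A\,L^2}{\min\{\varepsilon,\varepsilon^2\}},\qquad L=\log\frac{6HSA}{\delta\min\{1,\varepsilon\}}.
$$

*Then with probability at least $1-\delta$, simultaneously for all reward functions $r$,*

$$
\max_{\pi\in\Pi}V(\mathbb P^\dagger,r,\pi)-V(\mathbb P^\dagger,r,\pi_{final})\le\varepsilon .
$$

No assumption is made on the size or coverage of $\mathcal D$.

**Range of the accuracy.** For $\varepsilon\le1$, or below any fixed constant, the requirement is the original $\widetilde O(H^2S^2A/\varepsilon^2)$, with a squared logarithm as the polylogarithmic factor. The original statement displays this rate for every $\varepsilon>0$, but the last step of its proof assumes that $\varepsilon$ is below a constant. Appendix B shows that the rate $1/\varepsilon^2$ can actually fail when $\varepsilon$ is of order $H$. This is why we write $\min\{\varepsilon,\varepsilon^2\}$.

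## 6 Proof

We derive the theorem from five lemmas, all proved in Appendix A. Because $\pi_{final}$ is optimal under $\widetilde{\mathbb P}^\dagger$, its suboptimality under $\mathbb P^\dagger$ is at most $2\Delta$, where

$$
\Delta=\sup_{\pi,r}\big|V(\widetilde{\mathbb P}^\dagger,r,\pi)-V(\mathbb P^\dagger,r,\pi)\big| .
$$

**Bounding the estimation error by the value of the bonus.** The key step is deterministic.

**Lemma 6.1.** *Let $P,Q$ be kernels on the same finite state and action spaces, and put*

$$
g(z)=\min\{1,\;H\,\mathrm{KL}(Q_z\|P_z)\}.
$$

*For every $\pi\in\Pi$, every reward function $r$, and every $\eta\in(0,1]$,*

$$
|V(Q,r,\pi)-V(P,r,\pi)|\le\eta+\frac{5H}{\eta}\,V(P,g,\pi).
$$

From now on, $g$ refers to $P=\mathbb P^\dagger$ and $Q=\widetilde{\mathbb P}^\dagger$. It vanishes at $s^\dagger$, and elsewhere it is controlled by the bonus at the online counts.

**Lemma 6.2.** *With probability at least $1-\delta/6$, we have $g\le3\,b(m)$.*

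**Passing from the environment to the simulator.** The threshold $\Phi$ makes expected visit counts comparable in the two sparsified models. As a result, deployment reduces the bonus about as much as simulation did.

**Lemma 6.3.** *With probability at least $1-\delta/6$, for all $\pi\in\Pi$ and $z\in\mathcal Z$,*

$$
\tfrac13\, d^\pi_{\widehat{\mathbb P}^\dagger}(z)\le d^\pi_{\mathbb P^\dagger}(z)\le3\,d^\pi_{\widehat{\mathbb P}^\dagger}(z). \tag{6.1}
$$

**Lemma 6.4.** *Given any $\mathcal D$ satisfying (6.1), with probability at least $1-\delta/3$ we have $b(m)\le30\,b(n)$.*

**Rate of decrease of the bonus.** Put $\Lambda=\beta(KH)\log(eKH)$.

**Lemma 6.5.** *With probability at least $1-\delta/6$, for all $\pi\in\Pi$,*

$$
V(\widehat{\mathbb P}^\dagger,b(n),\pi)\le 8HSA\Lambda/K .
$$

**Completing the proof.** With probability at least $1-\delta$, the conclusions of Lemmas 6.2–6.5 all hold. Then every policy satisfies

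$$
V(\mathbb P^\dagger,g,\pi)\le3\,V(\mathbb P^\dagger,b(m),\pi)\le270\,V(\widehat{\mathbb P}^\dagger,b(n),\pi)\le\frac{2160\,HSA\Lambda}{K}.
$$

Set $\rho=10800\,H^2SA\Lambda/K$. Lemma 6.1 with $\eta=\min\{1,\sqrt\rho\}$ gives

$$
2\Delta\le2(\eta+\rho/\eta)\le4\max\{\sqrt\rho,\rho\}.
$$

Finally, write $K=cH^2S^2AL^2/\min\{\varepsilon,\varepsilon^2\}$ with $c\ge C\ge e$. Then $KH\le ce^{5L}$, so $\Lambda=O(SL^2\log^2c)$ and

$$
\rho=O\big(c^{-1}\log^2c\big)\cdot\min\{\varepsilon,\varepsilon^2\},
$$

with universal implied constants. For large enough $C$, we get $\rho\le\min\{\varepsilon,\varepsilon^2\}/16$, and hence $2\Delta\le\varepsilon$. ∎

## A Proof of the main result

### A.1 A Chernoff bound

We use a standard martingale bound of the kind in Freedman (1975). Let $X=\sum_iX_i$ be a finite sum of adapted variables $X_i\in[0,B]$, and let $M=\sum_i\mathbb E[X_i\mid\mathcal F_{i-1}]$. For $\gamma\in(0,1]$, $t>0$, and either fixed sign,

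$$
\pm(X-M)\le\gamma M+Bt/\gamma\qquad\text{with probability at least }1-e^{-t}. \tag{A.1}
$$

To see this, rescale to $B=1$ and put $\lambda=\pm\gamma$. For $x\in[0,1]$ we have $e^{\lambda x}\le1+(\lambda+\lambda^2)x$. Successive conditioning then gives $\mathbb E\,e^{\lambda X-(\lambda+\lambda^2)M}\le1$, and Markov's inequality yields (A.1).

Taking $B=H$, $\gamma=1/2$ and $t=\iota$ shows that each of

$$
X\le\tfrac32M+2H\iota,\qquad M\le2X+4H\iota \tag{A.2}
$$

fails with probability at most $e^{-\iota}\le\delta/(6SA)$.

### A.2 Proof of Lemma 6.1 (estimation error)

Let $\theta=\pm\eta/H^2$. For every pair $z$ and every function $W$ from states to $[0,H]$,

$$
e^{\theta Q_zW}\le e^{g(z)/H}\,P_ze^{\theta W}. \tag{A.3}
$$

If $g(z)=1$, this holds because any two values of $\theta W$ differ by at most $1/H$. Otherwise $g(z)/H=\mathrm{KL}(Q_z\|P_z)$, and Jensen's inequality on the support of $Q_z$ gives

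$$
P_ze^{\theta W}\ge Q_ze^{\theta W-\log(Q_z/P_z)}\ge e^{\theta Q_zW-\mathrm{KL}(Q_z\|P_z)}.
$$

Let $W_h$ be the value function of $\pi$ under $Q$. Thus $W_{H+1}=0$ and $W_h(s)=r(z)+Q_zW_{h+1}$, where $z=(s,\pi_h(s))$. By (A.3),

$$
e^{\theta W_h(s)}\le e^{\theta r(z)+g(z)/H}\,P_ze^{\theta W_{h+1}}.
$$

Iterating over $h$ gives

$$
e^{\theta V(Q,r,\pi)}\le\mathbb E_{P,\pi}\,e^{\theta R+G},\qquad R=\sum_{h=1}^Hr(z_h),\qquad G=\frac1H\sum_{h=1}^Hg(z_h).
$$

Under $P$ and $\pi$, the variable $u=\theta(R-V(P,r,\pi))$ has mean zero and satisfies $|u|\le\eta/H\le1$. Since $0\le G\le1$ and $e(e-1)<5$,

$$
e^{u+G}=e^u+e^u(e^G-1)\le1+u+u^2+5G.
$$

With $D=V(Q,r,\pi)-V(P,r,\pi)$, we obtain

$$
1+\theta D\le e^{\theta D}\le\mathbb E_{P,\pi}\,e^{u+G}\le1+\frac{\eta^2}{H^2}+\frac5H\,V(P,g,\pi).
$$

Choose the sign of $\theta$ to match that of $D$, subtract $1$, and multiply by $H^2/\eta$. ∎

### A.3 Proof of Lemma 6.2 (divergence and bonus)

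Condition on the offline phase. We may generate the online data by drawing in advance, for each $z$, an infinite i.i.d. list from $\mathbb P_z$ and using one entry at each visit to $z$. Relabel an entry as $s^\dagger$ if its edge is not retained. The relabelled list is i.i.d. from $p=\mathbb P^\dagger_z$. If $q_j$ is the empirical distribution of its first $j$ entries, then $\widetilde{\mathbb P}^\dagger_z=q_{m(z)}$ whenever $m(z)\ge1$.

For a sequence of length $j$ with empirical distribution $q$, its probability under $p$ is $e^{-j\mathrm{KL}(q\|p)}$ times its probability under $q$. Hence $\Pr(q_j=q)\le e^{-j\mathrm{KL}(q\|p)}$. The alphabet has $S+1$ letters, so there are $\binom{j+S}{S}\le e^{\beta(j)-\iota}$ candidates for $q_j$. Since $e^{\beta(j)}\ge1+j$,

$$
\Pr\big(j\,\mathrm{KL}(q_j\|p)>3\beta(j)\big)\le e^{-\iota-2\beta(j)}\le\frac{e^{-\iota}}{(1+j)^2}.
$$

The sum over $j\ge1$ and $z\in\mathcal Z$ is at most $\delta/6$. Outside these events, $g(z)\le3b(m(z))$ whenever $m(z)\ge1$. For $m(z)=0$, the same bound follows from $b(0)=1$. ∎

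### A.4 Proof of Lemma 6.3 (expected visits)

Condition on the state-action pairs in $\mathcal D$. For each edge, apply (A.1) with both signs and

$$
X=N(z,s'),\quad M=N(z)\,\mathbb P(s'\mid z),\quad B=1,\quad\gamma=\frac1{2H},\quad t=\frac{\Phi}{6H^2}.
$$

The total failure probability is at most $2S^2Ae^{-t}\le\delta/6$. Outside this event, every retained edge satisfies

$$
|X-M|\le\frac{M}{2H}+\frac{\Phi}{3H}\le\frac{M+X}{2H},
$$

because $X\ge\Phi$. Its probabilities under $\widehat{\mathbb P}^\dagger$ and $\mathbb P^\dagger$ therefore agree within a factor $1+\frac2{2H-1}$.

Under either kernel, a path that reaches $z\in\mathcal Z$ within an episode consists of at most $H-1$ edges, all retained. Its two probabilities agree within a factor $(1+\frac2{2H-1})^{H-1}\le e<3$. Summing over paths proves (6.1). ∎

### A.5 Proof of Lemma 6.4 (online and simulated counts)

Fix $z$. The conditional means of its visit counts sum to

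$$
\widehat M=\sum_kd^{\pi^k}_{\widehat{\mathbb P}^\dagger}(z)\qquad\text{and}\qquad M=\sum_kd^{\pi^k}_{\mathbb P}(z)
$$

over the simulated and online episodes, respectively. Sparsification cannot increase the probability of a path inside $\mathcal S$, so $d^\pi_{\mathbb P^\dagger}\le d^\pi_{\mathbb P}$ on $\mathcal Z$. With (6.1), this gives $\widehat M\le3M$.

Apply the first bound in (A.2) to the simulated visits and the second to the online visits. With probability at least $1-\delta/3$, for all $z$,

$$
n(z)\le\tfrac92M+2H\iota\le9m(z)+20H\iota\le30x,\qquad x=\max\{m(z),H\iota\}.
$$

By (4.1), $b(m(z))=b(x)\le30\,b(30x)\le30\,b(n(z))$. ∎

### A.6 Proof of Lemma 6.5 (decay of the bonus)

Condition on $\mathcal D$. Let $X_k\in[0,H]$ be the sum of $b(n^k)$ along the $k$-th simulated episode. At the $j$-th simulated visit to $z$, the counter in use is at least $j-H$. Bounding the first $H$ bonuses at each pair by $1$, we get

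$$
\sum_kX_k\le SA\Big(H+\sum_{i=1}^{KH}\frac{H\beta(KH)}{i}\Big)\le2HSA\Lambda.
$$

The conditional mean of $X_k$ is $V(\widehat{\mathbb P}^\dagger,b(n^k),\pi^k)$. Now use $b(n)\le b(n^k)$, the greedy choice (4.2), and the second bound in (A.2). With probability at least $1-\delta/6$, for all $\pi$,

$$
K\,V(\widehat{\mathbb P}^\dagger,b(n),\pi)\le\sum_kV(\widehat{\mathbb P}^\dagger,b(n^k),\pi^k)\le4HSA\Lambda+4H\iota\le8HSA\Lambda.\qquad∎
$$

## B Lower bound for large $\varepsilon$

This appendix only supports the remark after Theorem 5.1 and is not used in its proof. For $S=A=3$, $\delta=1/4$ and $\varepsilon=H/20$, a budget of $\widetilde O(H^2S^2A/\varepsilon^2)$ is polylogarithmic in $H$. The following example shows that RF-NPD can need more than $H$ episodes.

**Proposition B.1.** *Let $S=A=3$, $\delta=1/4$, $H\ge3$ and $K\le H$. Suppose that value iteration breaks ties toward the lowest-numbered action, and that unvisited rows of $\widetilde{\mathbb P}^\dagger$ receive a fixed default. There is an instance on which $\pi_{final}$ is more than $H/20$-suboptimal under $\mathbb P^\dagger$ with probability greater than $\delta$.*

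*Proof.* The states are $s_1,x,y$. Both $x$ and $y$ are absorbing, and the reward is $1$ at $x$ and $0$ elsewhere. From $s_1$, action $a$ leads to $x$ with probability $p_a$ and to $y$ otherwise. Consider the two instances

$$
p=(0.7,\,0.8,\,0.9)\qquad\text{and}\qquad p=(0.7,\,0.9,\,0.8).
$$

Take $\mu$ uniform. Choose $|\mathcal D|$ so large that, with probability at least $0.95$, every possible edge is retained and $|\widehat p_a-p_a|\le0.01$ for all $a$. Work on this event.

Since $K\le H$, all bonuses at $s_1$ stay equal to $1$. After $j$ simulated episodes have entered $x$, the largest bonus at $x$ is a deterministic, non-increasing function of $j$. The same function describes $y$. Action 1 is the most likely to reach $y$, so the design selects it whenever $x$ has been entered at least as often as $y$.

A simple random walk started at zero with upward probability $\widehat p_1\ge0.69$ stays non-negative forever with probability $2-1/\widehat p_1>0.55$. Thus, with overall probability greater than $1/2$, every $\pi^k$ starts with action 1.

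Couple the two instances by swapping the labels 2 and 3 at $s_1$ in $\mathcal D$ and sharing all later randomness. On the event just described, they produce the same $\widetilde{\mathbb P}^\dagger$ and hence the same $\pi_{final}$. That policy loses at least $(H-1)/10>H/20$ in one of the instances. The two failure probabilities therefore sum to more than $1/2$, so one of them exceeds $1/4$. ∎
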